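\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Optimal last-iterate bounds for SGD under stationary sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) on convex, $\beta$-smooth losses when the samples form a stationary sequence, with no independence, exchangeability or mixing. The error is the expected excess loss of the last iterate on the next sample. Every constant or decreasing stepsize schedule has worst-case error bounded away from zero, even under interpolation. Geometrically \emph{increasing} stepsizes achieve $\cO(\log T/T+\sigma\sqrt{\log T/T})$ at noise level $\sigma$, for every stationary law. In the interpolation and low-noise regimes this rate, including its logarithms, is optimal among all deterministic schedules. Anchoring the iterates to the starting point removes the logarithms.
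\end{abstract}

\section{Introduction}
Take convex, $\beta$-smooth losses $f(\,\cdot\,;z):\R^d\to\R$ and a random sequence of indices $z_1,z_2,\dots$ with a common marginal law. Let $x^\ast$ minimize $F(x):=\E[f(x;z_1)]$. Given a deterministic point $x_0$ and deterministic stepsizes $\eta_t\ge0$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eq:sgd}
x_t=x_{t-1}-\eta_t\nabla f(x_{t-1};z_t),\qquad t=1,\dots,T.
\end{equation}
\citet{ZZ} treat sampling with replacement (WR) and without replacement (WOR) together, through a symmetry that the two share: a cyclic shift of the indices does not change their law. The central quantity in their analysis is the excess loss on the next sample,
\begin{equation}\label{eq:AT}
A_T:=\E[f(x_T;z_{T+1})]-F(x^\ast).
\end{equation}
Their dyadic gradient estimate in the interpolation regime needs only the symmetry. Their convergence rate also needs the future indices to have a common law given the past, as they do under WR and WOR.

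We ask what the symmetry gives by itself. \emph{Is there a stepsize schedule that makes $A_T$ small under every shift-invariant sampling law, and what is the best rate?} Such laws include stationary Markov chains, repeated passes through one random permutation, and a fixed cyclic order entered at a random position. Under WR, $A_T=\E[F(x_T)-F(x^\ast)]$. For a general stationary law $F(x_T)$ cannot be controlled, since the sequence $z_1=z_2=\cdots$ reveals only one component, while $A_T$ keeps its meaning as a prediction error.

\subsection{Summary of contributions}
Theorem~\ref{thm:minimax} answers the question up to absolute constants. The best schedule has worst-case error of order $\beta R^2\log T/T+\sigma R\sqrt{\log T/T}$, where $R$ bounds the initial distance and $\sigma\le\beta R$ bounds the noise at $x^\ast$. A geometric warm-up attains this rate, and the lower bound allows arbitrarily long steps. The shape of the warm-up matters. Under interpolation, the worst-case error is of order $1$ for the constant stepsize $\beta^{-1}$, of order $T^{-1/2}$ for a linear warm-up, and of order $\log T/T$ for a geometric one.

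The upper bound compares SGD with a copy started one sample later. This comparison comes from \citet{SK} and \citet{ZZ}, who use it with a constant stepsize. Our observation is that, when the stepsize increases, the comparison produces a term proportional to $A_T$ with a favorable sign. One lag then suffices, and no conditioning on the past is needed. For the lower bound, we let the iterate record the place in the sequence where the accumulated stepsize doubles, and let the sequence penalize this record at time $T+1$.

\subsection{Related work}
\noindent{\bf Constant stepsizes.}
Following \citet{Attia} and \citet{Garrigos}, \citet{SK} proved the interpolation rate $\cO((\log T)^3/T)$ under WR. \citet{ZZ} gained a factor $\log\log T$ and covered one pass of WOR. For a general shift-invariant law, their Lemma~3.8 bounds the last squared gradient by $\cO((\log T)^2)$ times the initial loss, a bound that does not decay. We know of no earlier rate for~\eqref{eq:sgd} that is uniform over stationary laws.

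\medskip\noindent{\bf Stepsize schedules.}
With conditionally unbiased gradients, suitable decreasing schedules remove the last-iterate logarithm \citep{Jain,ZG,LZ}. For Lipschitz objectives this requires knowledge of the horizon \citep{KS}. For smooth objectives with bounded variance, the exactly minimax schedules are decreasing unless the noise is very small \citep{GS,CR}. All decreasing schedules fail in our setting. \citet{Alimisis} explain warm-up by curvature that changes during training. That mechanism is different from ours, where the hard losses are quadratic.

\medskip\noindent{\bf Dependent samples.}
The bounds of \citet{Duchi} and \citet{AD} depend on mixing times. Without mixing, a classical device turns a cumulative bound into a bound for the next sample: run the learner on every suffix of the data and average the outputs; see \citet{HJW}. Starting at a random time has the same effect. These procedures need many runs or extra randomness, and fall outside~\eqref{eq:sgd}. Theorem~\ref{thm:anchor} obtains the same rate from one deterministic run of the iteration of \citet{Halpern}.

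\section{Main results}

\subsection{Problem setup}
Write $\|\cdot\|$ for the Euclidean norm. The indices take values in a finite set, and each $f(\,\cdot\,;z)$ is convex with $\beta$-Lipschitz gradient. The sampling law is \emph{stationary} if
\begin{equation}\label{eq:stat}
(z_1,\dots,z_T)\quad\text{and}\quad(z_2,\dots,z_{T+1})\quad\text{have the same law.}
\end{equation}
Every cyclically invariant law on tuples of length at least $T+1$ has this property. We assume that $F$ has a minimizer $x^\ast$ with $\|x_0-x^\ast\|\le R$, and set
\[
\sigma_\ast^2:=\E\|\nabla f(x^\ast;z_1)\|^2.
\]
\emph{Interpolation} means $\sigma_\ast=0$.

Fix $\beta,R>0$ and $\sigma\ge0$. For a schedule $\boldsymbol\eta=(\eta_1,\dots,\eta_T)$, let $W_T(\boldsymbol\eta)$ be the supremum of $A_T$ over all dimensions, losses, starting points and stationary laws as above with $\sigma_\ast\le\sigma$.

\subsection{Main results}
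Let $\varepsilon_T:=(\log T)/T$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ such that, for all $T\ge3$ and $0\le\sigma\le\beta R$,
\[
c\left(\beta R^2\varepsilon_T+\sigma R\sqrt{\varepsilon_T}\right)
\le\inf_{\boldsymbol\eta\in[0,\infty)^T}W_T(\boldsymbol\eta)
\le 8\left(\beta R^2\varepsilon_T+\sigma R\sqrt{\varepsilon_T}\right).
\]
\end{theorem}

The upper bound comes from the \emph{geometric warm-up}
\begin{equation}\label{eq:geo}
\eta_t=\frac{\eta}{T}\,T^{(t-1)/T},\qquad t=1,\dots,T,
\end{equation}
which starts at $\eta/T$ and would reach $\eta$ at step $T+1$. Throughout, $\delta:=\min\{1,2-\eta\beta\}$.

\begin{theorem}\label{thm:geo}
Let $T\ge3$ and use the schedule~\eqref{eq:geo}. Under every stationary law:
\begin{enumerate}
\item[(i)] if $\sigma_\ast=0$ and $0<\eta<2/\beta$, then $A_T\le 8R^2\varepsilon_T/(\delta^2\eta)$;
\item[(ii)] if $0<\eta\le1/(4\beta)$, then $A_T\le R^2\varepsilon_T/\eta+7\eta\sigma_\ast^2$.
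\end{enumerate}
\end{theorem}

The usual schedules do much worse.

\begin{theorem}\label{thm:other}
Let $\sigma=0$.
\begin{enumerate}
\item[(i)] Every nonincreasing schedule has $W_T(\boldsymbol\eta)\ge2^{-21}\beta R^2$.
\item[(ii)] Let $p,L\ge1$ be integers and $\eta_t=\beta^{-1}\min\{t/L,1\}^p$. For every $T\ge L$,
\[
2^{-21}\beta R^2L^{-p/(p+1)}\le W_T(\boldsymbol\eta)\le C_p\,\beta R^2L^{-p/(p+1)},
\]
where $C_p$ depends only on $p$.
\item[(iii)] Every infinite schedule $(\eta_t)_{t\ge1}$ has $\inf_{T\ge1}W_T(\eta_1,\dots,\eta_T)>0$.
\end{enumerate}
\end{theorem}

Thus a uniform rate requires both a warm-up and knowledge of the horizon. These obstacles, and the logarithms in Theorem~\ref{thm:minimax}, are specific to the update~\eqref{eq:sgd}.

\begin{theorem}\label{thm:anchor}
Replace~\eqref{eq:sgd} by the anchored update
\begin{equation}\label{eq:anchor}
x_t=\frac1{t+1}\,x_0+\frac t{t+1}\bigl(x_{t-1}-\eta\nabla f(x_{t-1};z_t)\bigr).
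\end{equation}
For every $T\ge1$ and every stationary law:
\begin{enumerate}
\item[(i)] if $\sigma_\ast=0$ and $0<\eta<2/\beta$, then $A_T\le R^2/(2\delta\eta(T+1))$;
\item[(ii)] if $0<\eta\le1/(2\beta)$, then $A_T\le R^2/(2\eta(T+1))+\eta\sigma_\ast^2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:inter} develops the tools and proves Theorems~\ref{thm:geo}(i) and~\ref{thm:other}. Section~\ref{sec:noise} adds noise and proves the other statements. Section~\ref{sec:conc} concludes.

\section{Interpolation regime}\label{sec:inter}
Several estimates in this section are reused with noise, so we state the assumption $\sigma_\ast=0$ wherever it is needed. For the upper bounds, we append an auxiliary step with sample $z_{T+1}$ and stepsize $\eta_{T+1}$. It does not affect $A_T$. Define $A_k$ as in~\eqref{eq:AT}, and let
\begin{gather*}
\rho_k:=\bigl(\E\|x_k-x^\ast\|^2\bigr)^{1/2},\qquad
g_k:=\E\|\nabla f(x_k;z_{k+1})\|^2,\\
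b_k:=\E\|\nabla f(x_k;z_{k+1})-\nabla f(x^\ast;z_{k+1})\|^2.
\end{gather*}

\subsection{Preliminaries}
Every convex, $\beta$-smooth $h:\R^d\to\R$ satisfies \citep[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq:interp}
\ip{\nabla h(u),u-u'}\ge h(u)-h(u')+\frac1{2\beta}\|\nabla h(u)-\nabla h(u')\|^2.
\end{equation}
The first lemma extends the nonexpansiveness of a gradient step to two unequal stepsizes. Comparing discretizations with different stepsizes is a classical idea in nonlinear semigroup theory \citep{Kobayashi}.

\begin{lemma}\label{lem:two}
Let $h$ be convex and $\beta$-smooth, and let $0<a,a'\le\eta<2/\beta$. With $\gamma=\nabla h(u)$ and $\gamma'=\nabla h(u')$,
\begin{align*}
\|(u-a\gamma)-(u'-a'\gamma')\|^2
&\le\|u-u'\|^2-2(a-a')\bigl(h(u)-h(u')\bigr)\\
&\qquad+\frac{(a-a')^2}{2-\eta\beta}\bigl(\|\gamma\|^2+\|\gamma'\|^2\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $m=(a+a')/2$. Applying~\eqref{eq:interp} to $(u,u')$ and to $(u',u)$ gives
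\[
2\ip{a\gamma-a'\gamma',u-u'}\ge2(a-a')\bigl(h(u)-h(u')\bigr)+\frac{2m}\beta\|\gamma-\gamma'\|^2.
\]
Next, $a\gamma-a'\gamma'=m(\gamma-\gamma')+\frac{a-a'}2(\gamma+\gamma')$. Use $\|X+Y\|^2\le\|X\|^2/s+\|Y\|^2/(1-s)$ with $s=m\beta/2\in(0,1)$ to get
\[
\|a\gamma-a'\gamma'\|^2\le\frac{2m}\beta\|\gamma-\gamma'\|^2+\frac{(a-a')^2}{2-m\beta}\bigl(\|\gamma\|^2+\|\gamma'\|^2\bigr).
\]
Expand the left-hand side of the claim, insert both estimates, and use $m\le\eta$.
\end{proof}

\begin{lemma}\label{lem:step}
For $0\le k\le T$,
\begin{equation}\label{eq:step}
2\eta_{k+1}A_k\le\rho_k^2-\rho_{k+1}^2+\eta_{k+1}^2g_k-\frac{\eta_{k+1}}\beta b_k.
\end{equation}
If $\sigma_\ast=0$ and $\eta_{k+1}\le\eta<2/\beta$, then
\begin{equation}\label{eq:step0}
0\le g_k\le2\beta A_k,\qquad 2\delta\eta_{k+1}A_k\le\rho_k^2-\rho_{k+1}^2.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\|x_{k+1}-x^\ast\|^2$ and apply~\eqref{eq:interp} to $(x_k,x^\ast)$. Since $\E f(x^\ast;z_{k+1})=F(x^\ast)$, taking expectations gives~\eqref{eq:step}. If $\sigma_\ast=0$, then $b_k=g_k$, and~\eqref{eq:interp} applied to $(x^\ast,x_k)$ gives $g_k\le2\beta A_k$. Because $\eta_{k+1}\beta-1\le1-\delta$, the last two terms of~\eqref{eq:step} sum to at most $2(1-\delta)\eta_{k+1}A_k$.
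\end{proof}

\subsection{Trajectory comparison}
Run the same schedule on the shifted samples:
\[
y_0=x_0,\qquad y_k=y_{k-1}-\eta_k\nabla f(y_{k-1};z_{k+1}),\qquad k=1,\dots,T.
\]
By~\eqref{eq:stat}, the pair $(y_{k-1},z_{k+1})$ has the law of $(x_{k-1},z_k)$, and $y_k$ has the law of $x_k$. Let
\[
D_k:=\E\|x_{k+1}-y_k\|^2,\qquad\Delta_k:=\eta_{k+1}-\eta_k.
\]

\begin{lemma}\label{lem:lag}
Suppose $0<\eta_1,\dots,\eta_{T+1}\le\eta<2/\beta$. Under every stationary law,
\begin{equation}\label{eq:lag}
D_T\le\eta_1^2g_0-2\sum_{k=1}^T\Delta_k(A_k-A_{k-1})+\frac1{2-\eta\beta}\sum_{k=1}^T\Delta_k^2(g_k+g_{k-1}).
\end{equation}
If $\sigma_\ast=0$, then also $\delta\eta_{T+1}A_T\le R\sqrt{D_T}$.
\end{lemma}

\begin{proof}
We have $D_0=\eta_1^2g_0$. For $k\ge1$, the updates $x_k\mapsto x_{k+1}$ and $y_{k-1}\mapsto y_k$ use the same loss $f(\,\cdot\,;z_{k+1})$, with stepsizes $\eta_{k+1}$ and $\eta_k$. Lemma~\ref{lem:two} and the equality of laws give
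\[
D_k\le D_{k-1}-2\Delta_k(A_k-A_{k-1})+\frac{\Delta_k^2}{2-\eta\beta}(g_k+g_{k-1}).
\]
Summing proves~\eqref{eq:lag}.

Since $y_T$ has the law of $x_T$, the triangle inequality in $L^2$ gives $\rho_T-\rho_{T+1}\le\sqrt{D_T}$. If $\sigma_\ast=0$, then $\rho_{T+1}\le\rho_T\le R$ by~\eqref{eq:step0}. Hence $2\delta\eta_{T+1}A_T\le\rho_T^2-\rho_{T+1}^2\le2R\sqrt{D_T}$.
\end{proof}

For a geometric schedule, summation by parts in~\eqref{eq:lag} produces exactly the weights for which~\eqref{eq:step} telescopes.

\begin{corollary}\label{cor:geo}
Let $T\ge3$, use~\eqref{eq:geo} with $\alpha:=\eta\beta\in(0,2)$, and put $\eta_{T+1}=\eta$. Then, with $\kappa=\frac{13}{12(2-\alpha)}$ and $q=T^{1/T}$,
\begin{equation}\label{eq:key}
A_T\le\Bigl(\frac\alpha2+\alpha^2\Bigr)\frac{R^2}{\eta T}+\frac{\eta\sigma_\ast^2}T
+\frac{1-q^{-1}}\eta\sum_{k=0}^T\bigl(\eta_{k+1}A_k+\kappa\eta_{k+1}^2g_k\bigr).
\end{equation}
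\end{corollary}

\begin{proof}
Let $\lambda=q-1$, so that $\Delta_k=\lambda\eta_k$. We have $\lambda\ge\varepsilon_T\ge1/T$ and $q\le e^{1/e}<3/2$. Since $\eta_k=\eta_{k+1}/q$,
\begin{align*}
\sum_{k=1}^T\eta_k(A_k-A_{k-1})&=\eta A_T-\frac{\eta_1}qA_0-\frac\lambda q\sum_{k=0}^T\eta_{k+1}A_k,\\
\sum_{k=1}^T\eta_k^2(g_k+g_{k-1})&\le\frac{q+q^{-1}}q\sum_{k=0}^T\eta_{k+1}^2g_k.
\end{align*}
Insert these in~\eqref{eq:lag}, use $D_T\ge0$ and $q+q^{-1}\le13/6$, and divide by $2\lambda$:
\[
\eta A_T\le\frac{\eta_1}qA_0+\frac{\eta_1^2g_0}{2\lambda}+\frac\lambda q\sum_{k=0}^T\bigl(\eta_{k+1}A_k+\kappa\eta_{k+1}^2g_k\bigr).
\]
Smoothness gives $0\le A_0=F(x_0)-F(x^\ast)\le\beta R^2/2$ and $g_0\le2\beta^2R^2+2\sigma_\ast^2$. Now use $\eta_1=\eta/T$, $\lambda\ge1/T$ and $\lambda/q=1-q^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}(i)]
By~\eqref{eq:step0}, we have $\kappa\eta_{k+1}^2g_k\le\frac{13}{3\delta}\eta_{k+1}A_k$ and $\sum_k\eta_{k+1}A_k\le R^2/(2\delta)$. The sum in~\eqref{eq:key} is therefore at most $3R^2/\delta^2$. The first term of~\eqref{eq:key} is at most $5R^2/(\eta T)$. The claim follows because $1/T\le\varepsilon_T$ and $1-q^{-1}=1-e^{-\varepsilon_T}\le\varepsilon_T$.
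\end{proof}

\subsection{Doubling windows}
We begin the lower bounds with an example for the constant stepsize $\beta^{-1}$. Take $n>T$, coordinates $x=(u,(v_i)_{i\in\Z_n})$, and
\[
f(x;i)=\frac\beta4(u-v_i)^2+\frac\beta2v_{i-T}^2,\qquad z_t=\xi+t,\qquad x_0=(R,0),
\]
where $\xi$ is uniform on $\Z_n$. The first step sets $v_{z_1}=R/2$. No loss involves this coordinate again until time $T+1$, so $A_T\ge\beta R^2/8$. The same bound holds for any average of $x_1,\dots,x_T$. The law of $(z_1,\dots,z_n)$ is cyclically invariant and repeats no index.

To treat an arbitrary schedule $\boldsymbol\eta\in[0,\infty)^T$, let $S_t=\sum_{s\le t}\eta_s$. We often use that nonnegative numbers $a_t$ with $\sum a_t\le1/4$ satisfy $\prod(1-a_t)\ge3/4$. For instance, the single loss $\nu x^2/2$ with $\nu=1/(4(S_T+\beta^{-1}))$ and $x_0=R$ has $x_T\ge3R/4$. Hence
\begin{equation}\label{eq:slow}
W_T(\boldsymbol\eta)\ge\frac{R^2}{16(S_T+\beta^{-1})}.
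\end{equation}

Call a pair of integers $(r,w)$ with $0\le r<r+w\le T$ a \emph{doubling window} if
\[
S_{r+w}\ge\max\{2S_r,\beta^{-1}\}.
\]
Let $H_w=\{1\le t\le T:t>T-4w\}$ and $\Sigma_w=\sum_{t\in H_w}\eta_t$.

\begin{lemma}\label{lem:window}
Let $(r,w)$ be a doubling window, and let $V$ be either of
\[
V_1=\Sigma_w+\beta^{-1},\qquad V_2=S_r+4w\beta^{-1}.
\]
There is a stationary instance with convex, $\beta$-smooth quadratic losses, $\sigma_\ast=0$, $\|x_0-x^\ast\|=R$ and $d\le3T+1$ for which
\[
A_T\ge2^{-17}R^2/V.
\]
\end{lemma}

\begin{proof}
We first choose i.i.d.\ curvatures $\theta_1,\dots,\theta_{T+1}\in[0,\beta]$ with mean $1/(4V)$. For $V=V_1$, they are constant. For $V=V_2$, they equal $\beta$ with probability $1/(4\beta V)\le1/(16w)$ and vanish otherwise. In both cases, the event
\[
\mathcal E=\Bigl\{\sum_{t\in H_w}\eta_t\theta_t\le\frac14\Bigr\}
\]
has probability at least $3/4$. On $\mathcal E$, the product of $1-\eta_t\theta_t$ over any subset of $H_w$ is at least $3/4$.

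\medskip\noindent\emph{Case 1: $r+4w>T$.}
Take $d=1$, $z_t=\theta_t$, $f(x;\theta)=\theta x^2/2$ and $x_0=R$. Let $s=\max\{T-4w,0\}\le r$. The times $r+1,\dots,r+w$ lie in $H_w$, so $S_r\le S_{r+w}-S_r\le\Sigma_w$. Thus $S_s\le S_r\le V$ for both choices of $V$, and
\[
\E[x_s]=R\prod_{t\le s}\Bigl(1-\frac{\eta_t}{4V}\Bigr)\ge\frac{3R}4.
\]
On $\mathcal E$ we have $|x_T|\ge\frac34|x_s|$. Moreover, $\mathcal E$ is independent of $x_s$, and $\theta_{T+1}$ is independent of $x_T$. Therefore $A_T\ge(3/4)^5R^2/(8V)$, which suffices.

\medskip\noindent\emph{Case 2: $r+4w\le T$.}
Among the doubling windows $(r',w')$ with $r'+4w'\le T$, choose one with the least $w'$. Then $w'\le w$. Put
\[
l=\lceil w'/2\rceil,\qquad\tau=r'+w'+l-1,\qquad\mu=\frac1{8S_{r'+w'}}\le\beta.
\]
We have $S_\tau\le2S_{r'+w'}$. Otherwise $l\ge2$, and $(r'+w',l-1)$ would be a shorter doubling window with $r'+w'+4(l-1)\le r'+3w'\le T$. Consequently,
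\begin{equation}\label{eq:mu}
\mu S_\tau\le\frac14,\qquad\mu(S_{r'+w'}-S_{r'})\ge\frac1{16}.
\end{equation}

Let $n=3Tl$. Divide $\Z_n$ into $3T$ blocks of $l$ consecutive residues, and let $B(i)$ be the block containing $i$. A point $x=(u,(v_B)_B)\in\R^{3T+1}$ has one coordinate for each block, and one more. Define
\begin{gather*}
I(i)=\{B(i-j):T-r'-w'<j\le T-r'\},\\
f(x;i,\theta)=\frac\mu4\bigl(u-v_{B(i)}\bigr)^2+\frac\theta2\sum_{B\in I(i)}v_B^2.
\end{gather*}
Each lag $j$ above satisfies $l\le j\le n-l$, so $B(i)\notin I(i)$. The two terms of $f$ thus involve disjoint coordinates, and the Hessian has eigenvalues in $\{0,\mu,\theta\}$. All losses are minimized at $x^\ast=0$. Take $x_0=(R,0)$ and $z_t=(\xi+t,\theta_t)$, with $\xi$ uniform on $\Z_n$ and independent of the curvatures. This law is stationary.

Fix $\xi$, and write $B_t=B(\xi+t)$ for $t\in\Z$. Since $n-l\ge2T$,
\begin{equation}\label{eq:wrap}
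B_s=B_t\ \text{ and }\ |s-t|\le2T\quad\Longrightarrow\quad|s-t|<l.
\end{equation}
In particular, the times $1\le t\le T$ with a given value of $B_t$ are consecutive.

The blocks penalized at time $T+1$ form the set
\[
M=I(\xi+T+1)=\{B_s:r'<s\le r'+w'\},
\]
and $|M|\le3$ because $w'\le2l$. We determine when their coordinates change during steps $1,\dots,T$. By~\eqref{eq:wrap}, the first term of $f$ involves them only at times $t\le\tau$. If the second term involves one of them at time $t$, then $B_{t-j}=B_s$ for some lag $j$ and some $r'<s\le r'+w'$. Here $|t-j-s|\le2T$, so~\eqref{eq:wrap} gives
\[
t>j+s-l>T-2w'\ge r'+2w'>\tau.
\]
Such a time $t$ belongs to $H_w$ and comes after $\tau$.

At step $t$, the first term of $f$ moves the amount $m_t=\frac{\mu\eta_t}2(u-v_{B_t})$ from $u$ to $v_{B_t}$, where the coordinates are read before the step. We claim that
\begin{equation}\label{eq:move}
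\tfrac38\mu\eta_tR\le m_t\le\tfrac12\mu\eta_tR,\qquad 1\le t\le\tau.
\end{equation}
Suppose this holds before step $t$. By~\eqref{eq:mu}, the total amount moved so far is at most $R/8$, so $7R/8\le u\le R$. The coordinate $v_{B_t}$ was zero when the sequence entered $B_t$, and only the first term of $f$ has acted on it since. Hence $0\le v_{B_t}\le R/8$. This proves~\eqref{eq:move} by induction.

After step $\tau$, the coordinates $v_B$ with $B\in M$ are therefore nonnegative, and
\[
\sum_{B\in M}v_B\ge\sum_{t=r'+1}^{r'+w'}m_t\ge\frac{3R}{128}.
\]
Afterwards, they are only multiplied by factors $1-\eta_t\theta_t$ with $t\in H_w$. On $\mathcal E$, the iterate $x_T$ thus satisfies $\sum_{B\in M}v_B^2\ge\frac13(9R/512)^2$. Finally, $\theta_{T+1}$ is independent of $(\xi,x_T)$, so
\[
A_T\ge\frac1{8V}\cdot\frac34\cdot\frac13\Bigl(\frac{9R}{512}\Bigr)^2=\frac{81R^2}{2^{23}V}\ge\frac{2^{-17}R^2}V.\qedhere
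\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}
If $\beta S_T<1$, then~\eqref{eq:slow} gives $W_T\ge\beta R^2/32$, which suffices for all the lower bounds. Otherwise, let $w$ be the least index with $\beta S_w\ge1$. We apply Lemma~\ref{lem:window} to the doubling window $(0,w)$.

For (i), if $w=1$, then $V_2=4/\beta$. If $w\ge2$, all steps are below $1/\beta$, so $S_w<2/\beta$. Monotonicity gives $\Sigma_w\le4S_w$, and hence $V_1\le9/\beta$.

For (iii), the index $w$ does not depend on $T$, and neither does $V_2=4w/\beta$.

For the lower bound in (ii), we have $w\le L$ and
\[
1>\beta S_{w-1}\ge\frac{(w-1)^{p+1}}{(p+1)L^p}.
\]
Thus $w\le3L^{p/(p+1)}$ and $V_2\le12L^{p/(p+1)}/\beta$.

For the upper bound in (ii), take $\eta=\eta_{T+1}=1/\beta$ in Lemma~\ref{lem:lag}. We have $\Delta_k=0$ for $k\ge L$. Summation by parts in~\eqref{eq:lag}, together with $0\le g_k\le2\beta A_k$, gives $D_T\le\sum_{k<L}c_kA_k$, where
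\[
c_0=2\Delta_1+2\beta(\eta_1^2+\Delta_1^2),\qquad
c_k=2(\Delta_{k+1}-\Delta_k)_++2\beta(\Delta_k^2+\Delta_{k+1}^2)\quad(k\ge1).
\]
Let $m=\lceil L^{p/(p+1)}\rceil\le L$, and allow $C_p$ to change between occurrences. Each of $\eta_1,\Delta_1,\dots,\Delta_m$ is at most $p(m+1)^{p-1}/(\beta L^p)\le C_p/(\beta m^2)$. Since $\Delta_1\le\dots\le\Delta_{L-1}$, the positive parts telescope, and
\[
\sum_{k<m}c_k\le\frac{C_p}{\beta m^2}.
\]
For $m\le k<L$, the mean value theorem gives $\Delta_k,\Delta_{k+1}\le C_p\eta_{k+1}/k$ and $\Delta_{k+1}-\Delta_k\le C_p\eta_{k+1}/k^2$. As $\beta\eta_{k+1}\le1$, it follows that $c_k\le C_p\eta_{k+1}/m^2$.

By smoothness and~\eqref{eq:step0}, we have $A_k\le\beta\rho_k^2/2\le\beta R^2/2$ and $\sum_k\eta_{k+1}A_k\le R^2/2$. Use the first bound for $k<m$ and the second for $k\ge m$ to get $D_T\le C_pR^2/m^2$. Lemma~\ref{lem:lag} now yields $A_T\le\beta R\sqrt{D_T}\le C_p\beta R^2/m$. \qed

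\section{Low-noise regime}\label{sec:noise}
With noise, $A_k$ may be negative, because SGD can predict a dependent sequence better than any fixed point does. The inequality $g_k\le2\beta A_k$ is no longer available. We use instead the negative term involving $b_k$ in~\eqref{eq:step}.

\subsection{Proof of Theorem~\ref{thm:geo}(ii)}
Let $\alpha=\eta\beta\le1/4$, so that $\kappa\le1$ in Corollary~\ref{cor:geo}. Young's inequality gives $g_k\le\frac43b_k+4\sigma_\ast^2$. By~\eqref{eq:step},
\begin{align*}
\eta_{k+1}A_k+\eta_{k+1}^2g_k
&\le\tfrac12(\rho_k^2-\rho_{k+1}^2)+\tfrac32\eta_{k+1}^2g_k-\frac{\eta_{k+1}}{2\beta}b_k\\
&\le\tfrac12(\rho_k^2-\rho_{k+1}^2)+6\eta_{k+1}^2\sigma_\ast^2.
\end{align*}
The geometric series gives $(1-q^{-1})\sum_{k=0}^T\eta_{k+1}^2\le\eta^2$. Substituting in~\eqref{eq:key}, we obtain
\[
A_T\le\frac{3R^2}{16\eta T}+\frac{\eta\sigma_\ast^2}T+\frac{R^2\varepsilon_T}{2\eta}+6\eta\sigma_\ast^2
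\le\frac{R^2\varepsilon_T}\eta+7\eta\sigma_\ast^2.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
The upper bound follows from Theorem~\ref{thm:geo}(ii) with $\eta=\min\{1/(4\beta),R\sqrt{\varepsilon_T}/\sigma\}$, where the second entry is omitted if $\sigma=0$.

The next lemma is the source of the logarithm in the lower bound. A schedule that makes progress must double its accumulated stepsize about $\log T$ times, so one of the doublings is fast.

\begin{lemma}\label{lem:find}
If $T\ge3$ and $\beta S_T\ge T^{1/4}$, there is a doubling window $(r,w)$ with $w\le6/\varepsilon_T$ and $\beta S_r\le1/\varepsilon_T$.
\end{lemma}

\begin{proof}
Let $\tau$ be the least index with $\beta S_\tau\ge T^{1/4}$, and let $J=\lceil\frac14\log_2T\rceil$. Divide $\{1,\dots,\tau\}$ into at most $J$ consecutive intervals $\{r+1,\dots,r+w\}$, each of length $w\le\lceil T/J\rceil\le2T/J\le6/\varepsilon_T$. If none is a doubling window, then induction gives $\beta S_t<2^{j-1}$ at the right endpoint $t$ of the $j$-th interval. In particular, $\beta S_\tau<2^{J-1}\le T^{1/4}$, a contradiction. The window found has $r<\tau$, so $\beta S_r<T^{1/4}\le1/\varepsilon_T$.
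\end{proof}

Now fix any schedule. If $\beta S_T<T^{1/4}$, then~\eqref{eq:slow} gives $W_T\ge\beta R^2T^{-1/4}/32$. This suffices, since $\varepsilon_T\le\sqrt{\varepsilon_T}\le T^{-1/4}$ and $\sigma\le\beta R$.

Otherwise, take the window of Lemma~\ref{lem:find}. It has $V_2\le25/(\beta\varepsilon_T)$, so Lemma~\ref{lem:window} gives both
\begin{equation}\label{eq:twobounds}
W_T\ge2^{-22}\beta R^2\varepsilon_T\qquad\text{and}\qquad W_T\ge2^{-17}R^2/V_1.
\end{equation}
It remains to bound $W_T$ below by a multiple of $\sigma R\sqrt{\varepsilon_T}$. If $\Sigma_w<1/\beta$, the second bound in~\eqref{eq:twobounds} is at least $2^{-18}\beta R^2\ge2^{-18}\sigma R$, and we are done. We may therefore assume $\Sigma_w\ge V_1/2$.

Let the $z_t$ be independent uniform signs, and take
\[
f(x;z)=\frac\nu2x^2+\sigma zx,\qquad\nu=\frac1{4V_1}\le\beta,\qquad x_0=x^\ast=0.
\]
Then $\sigma_\ast=\sigma$ and $x_T=-\sigma\sum_tz_t\eta_t\prod_{s=t+1}^T(1-\nu\eta_s)$. For $t\in H_w$, the product is at least $3/4$. Independence and the Cauchy--Schwarz inequality give
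\[
W_T\ge\frac\nu2\E[x_T^2]\ge\frac{9\sigma^2}{128V_1}\sum_{t\in H_w}\eta_t^2
\ge\frac{9\sigma^2\Sigma_w^2}{512\,wV_1}\ge\frac{\sigma^2V_1}{256\,w}.
\]
Taking the geometric mean with the second bound in~\eqref{eq:twobounds}, we get
\[
W_T\ge2^{-13}\sigma R/\sqrt w\ge2^{-15}\sigma R\sqrt{\varepsilon_T}.
\]
Together with the first bound in~\eqref{eq:twobounds}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:anchor}}
We adapt the Hilbert-space residual estimate for Halpern's iteration \citep{Lieder} to the shifted trajectories. Translate so that $x_0=0$. Let $y_k$ follow~\eqref{eq:anchor} on the samples $z_2,z_3,\dots$, so that $y_k$ has the law of $x_k$. For $0\le k\le T$, define
\[
\widehat x_k=x_k-\eta\nabla f(x_k;z_{k+1}),\qquad e_k=\widehat x_k-y_k,\qquad
Q_k=\E\bigl[k\|e_k\|^2-2\ip{e_k,y_k}\bigr].
\]
For $k\ge1$, we have $x_k=\frac k{k+1}(e_{k-1}+y_{k-1})$. The gradient step with sample $z_{k+1}$ maps $x_k$ to $\widehat x_k$ and $y_{k-1}$ to $\frac{k+1}ky_k$. It is nonexpansive by Lemma~\ref{lem:two}, so
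\[
\|ke_k-y_k\|\le k\|x_k-y_{k-1}\|=\frac k{k+1}\|ke_{k-1}-y_{k-1}\|.
\]
Using $\E\|y_k\|^2=\E\|x_k\|^2$, we obtain
\begin{align*}
kQ_k&=\E\|ke_k-y_k\|^2-\E\|y_k\|^2\\
&\le\frac{k^2}{(k+1)^2}\,\E\bigl[\|ke_{k-1}-y_{k-1}\|^2-\|e_{k-1}+y_{k-1}\|^2\bigr]
=\frac{k^2}{k+1}Q_{k-1}.
\end{align*}
Since $Q_0=0$, this shows $Q_T\le0$. Consequently,
\begin{align*}
\E\|x_T-x^\ast\|^2-\E\|\widehat x_T-x^\ast\|^2
&=\E\bigl[\|y_T-x^\ast\|^2-\|y_T+e_T-x^\ast\|^2\bigr]\\
&=Q_T+\E\bigl[2\ip{e_T,x^\ast}-(T+1)\|e_T\|^2\bigr]\le\frac{R^2}{T+1}.
\end{align*}
Lemma~\ref{lem:step} concerns a single gradient step, so it applies to $x_T\mapsto\widehat x_T$. Part (i) follows from~\eqref{eq:step0}. Part (ii) follows from~\eqref{eq:step}, since $g_T\le2b_T+2\sigma_\ast^2$ and $2\eta^2\le\eta/\beta$. \qed

\section{Conclusion}\label{sec:conc}
Shift invariance alone gives SGD a last-iterate rate for the next-sample loss, provided the stepsize is warmed up. A geometric warm-up is optimal among deterministic schedules, and its rate is the familiar rate for independent samples with $T$ replaced by $T/\log T$. Our hard instances have dimension proportional to $T$ and are built against a fixed schedule. The optimal rates in fixed dimension, and for stepsizes chosen from the observed gradients, are not determined here.

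\end{document}
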